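# The Approximation Threshold of Network Loading with Fixed Facilities, and the Worst-Case Strength of Its Core Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the network loading problem (NLP), integer numbers of a facility of capacity $C$ must be installed on the arcs of a network so that given demands can be routed at least cost. With integer demands, routing on shortest paths and rounding up costs at most $C$ times the linear programming bound. We show that for every fixed integer $C\ge2$, this guarantee is the best possible on general networks, in two senses.

First, it is NP-hard to approximate the NLP within $C-\varepsilon$. Second, some $n$-node instances have gap $C-\varepsilon$, and yet $t$ rounds of all the inequalities from relaxations with $r$ integer variables raise their bound by a factor of at most $1+\varepsilon$. This holds whenever $rt^2\le\gamma n$, where $\gamma>0$ depends on $C$ and $\varepsilon$. These relaxations include the single arc problem, aggregations of the network into $\sqrt{\gamma n}$ nodes, and split disjunctions. Branching on individual variables then needs more than $2^{\gamma n/t}$ leaves to do better.

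Both results extend, with an explicit ratio in place of $C$, to every fixed demand value and every fixed list of facility types whose costs are proportional to arc lengths.

**Keywords:** Network design, Capacitated facilities, Integrality gap, Cutting planes, Hardness of approximation.

## 1. Introduction

This paper determines how well the *network loading problem* with a fixed facility can be approximated, and how much its core subproblems can strengthen its formulation in the worst case.

An instance consists of an undirected network with nodes $N$, arcs $A$ and arc lengths $b_{ij}\ge0$, together with a set $Q$ of commodities. Commodity $k$ must send a positive integer demand $u_k$ from $O(k)$ to $D(k)$. A facility has integer capacity $C$ and costs $b_{ij}$ on arc $\{i,j\}$.

**Problem P(NLP):**

$$\text{minimize}\ \sum_{\{i,j\}\in A}b_{ij}y_{ij}$$

subject to:

$$\sum_j f^k_{ji}-\sum_j f^k_{ij}=\begin{cases}-u_k&\text{if } i=O(k)\\ u_k&\text{if } i=D(k)\\ 0&\text{otherwise}\end{cases}\qquad i\in N,\ k\in Q\tag{1}$$

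$$\sum_{k\in Q}(f^k_{ij}+f^k_{ji})\le Cy_{ij}\qquad\{i,j\}\in A\tag{2}$$

$$f\ge0,\qquad y\ge0\text{ and integer.}\tag{3}$$

The model describes the leasing of transmission lines and the assignment of trucks to freight lanes. Its linear programming relaxation sends every commodity along a shortest path. Rounding that solution up multiplies the cost by at most $C$.

Magnanti, Mirchandani and Vachani (1993) proposed to narrow this gap by solving small *core* problems completely. They found the convex hulls of a single arc problem and of a three-node problem. The resulting arc residual capacity, cutset and three-partition inequalities proved effective in computation (Magnanti, Mirchandani and Vachani, 1995). Later work added flow-cutset inequalities (Bienstock and Günlük, 1996; Atamtürk, 2002), rounded metric inequalities (Bienstock et al., 1998), and facets from larger aggregated networks (Agarwal, 2006, 2009). Atamtürk and Günlük (2017) survey this work.

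Does this approach, or any efficient method, guarantee a ratio better than $C$? We show that the answer is no.

- Unless P = NP, no polynomial algorithm has ratio $C-\varepsilon$ (Theorem 3.6).
- With no complexity assumption, the worst-case gap remains $C-\varepsilon$ after we add the convex hulls of all core problems with up to $\gamma n$ integer variables (Theorem 4.4). Here $n=|N|$, and $\gamma>0$ depends on $C$ and $\varepsilon$. The theorem also covers repeated rounds of cuts and branching on individual variables.

The closest earlier work treats the NLP as a uniform buy-at-bulk problem. Mansour and Peleg (1994) gave an $O(\log n)$ approximation. The same ratio holds for several facility types (Awerbuch and Azar, 1997; Fakcharoenphol, Rao and Talwar, 2004). Andrews (2004) excluded a ratio of $\log^{1/4-\varepsilon}n$ for uniform buy-at-bulk design, unless NP has randomized quasi-polynomial algorithms. Gholami and Hajiaghayi (2026) obtain tight logarithmic bounds for a nonuniform model with node costs. These bounds are asymptotic in the size of the instance. We know of no earlier result that determines the best ratio for any fixed $C\ge2$.

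Our construction uses Andrews's idea of encoding a proof system by prescribed routes in a network with few short cycles. The proof system is that of Feige (1998). To reach the exact constant we use an expansion property, which forces almost every commodity to pay for almost all of its route alone.

For the cutting plane result we use the locally consistent linear systems of Grigoriev (2001), Schoenebeck (2008) and Tulsiani (2009). A matroid argument then passes from the integrality of a few variables to the integrality of arbitrary integer combinations of variables. In related work, Singh and Talwar (2010) study gaps that survive Chvátal-Gomory rounds, and Bodur et al. (2019) bound the factor by which one round of split or lattice-free cuts can improve a covering problem.

Section 2 describes the general model and the core relaxations. Section 3 presents the construction and proves the hardness result. Section 4 studies the core relaxations, and Section 5 concludes. Appendix A contains two routine probabilistic arguments.

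## 2. Description of the Model and Its Core Relaxations

### Several Facility Types

We allow a fixed finite list of facility types. Type $\nu$ has positive integer capacity $C_\nu$ and positive rational price $c_\nu$, and costs $c_\nu b_e$ on arc $e$. The variable $y_e^\nu$ counts these facilities, and the right-hand side of (2) becomes $\sum_\nu C_\nu y_e^\nu$. We scale the prices so that every $c_\nu\ge1$. Define

$$\kappa=\min_\nu\frac{c_\nu}{C_\nu},\qquad \varphi(\ell)=\min\Big\{\sum_\nu c_\nu y^\nu:\ \sum_\nu C_\nu y^\nu\ge\ell,\ y\ge0\text{ integer}\Big\},\qquad \rho(u)=\frac{\varphi(u)}{\kappa u}.$$

Carrying a load $\ell$ on arc $e$ costs $b_e\varphi(\ell)$. The function $\varphi$ is nondecreasing and subadditive, and

$$\varphi(\ell)=\varphi(\lceil\ell\rceil),\qquad\varphi(\ell)\ge\kappa\ell,\qquad\varphi(\ell)\ge1\ \text{ if }\ell>0.\tag{4}$$

With one facility type, $\rho(u)=\lceil u/C\rceil C/u$. Its largest value is $\rho(1)=C$.

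Let OPT denote the optimal cost. Let $P$ be the linear programming relaxation, to which we add the bounds $f^k_{ij}+f^k_{ji}\le u_k$, and let LP be its optimal value. These bounds change neither optimal value.

**Proposition 2.1.** *Routing on shortest paths gives a solution of cost at most $\max_k\rho(u_k)\cdot\mathrm{LP}$.*

**Proof.** Let $d_k$ be the distance from $O(k)$ to $D(k)$. Then $\mathrm{LP}=\kappa\sum_ku_kd_k$. Giving each commodity its own facilities on a shortest path costs $\sum_k\varphi(u_k)d_k$. ∎

### Core Relaxations

A core problem retains only a small part of the integrality requirement. For a convex set $R$ of points $(f,y)$ and an integer matrix $\Pi$ with $r$ rows, define

$$R_\Pi=\operatorname{conv}\{(f,y)\in R:\ \Pi y\text{ is integer}\},\qquad \operatorname{cl}_r(R)=\bigcap_\Pi R_\Pi .$$

The intersection is over all such matrices. It is the lattice closure of Dash, Günlük and Morán (2020). We write $\operatorname{cl}_r^t$ for $t$ successive applications, or *rounds*. With one facility type, $\operatorname{cl}_r(P)$ satisfies the following inequalities.

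1. *Single arc problems, $r=1$.* Taking $\Pi y=y_e$ gives the convex hull of the problem on arc $e$, and hence the arc residual capacity inequalities.
2. *Split cuts, $r=1$.* These include all mixed integer rounding cuts, such as the cutset, flow-cutset and rounded metric inequalities.
3. *Aggregations into $p$ nodes, $r=p(p-1)/2$.* Partition $N$ into $p$ sets, and let $\Pi y$ list the numbers of facilities between pairs of sets. This gives every valid inequality of the aggregated problem (1)–(3), including those that involve flows.

A *branching tree* starts from $P$ and repeatedly divides a relaxation by a disjunction $y_e^\nu\le\beta$ or $y_e^\nu\ge\beta+1$, with $\beta$ integer. The *$(r,t)$-bound* of a leaf with relaxation $R$ is the infimum of the cost over $\operatorname{cl}_r^t(R)$. Since $\operatorname{cl}_r$ is monotone, spreading the $t$ rounds along the path from the root gives no better bound.

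## 3. The Approximation Threshold

Fix the facility types and a positive integer $u$. Every commodity in this section and the next has demand $u$. Write $F=\varphi(u)$ and $\rho=\rho(u)$. Let $\delta\le1/4$ be a small number with $1/\delta$ integer. The constants hidden in $O(\delta)$ depend only on the facility types and $u$.

### Labeling Systems

A *labeling system* of arity $a$, degree $d$ and alphabet $\Sigma$ has a set $V$ of *sites* and a set $\mathcal T$ of *tests*. Each test $T$ has an ordered list of $a$ distinct sites and a nonempty set $\Omega_T\subseteq\Sigma^a$ of *accepted tuples*. Every site lies in exactly $d$ tests, so $a|\mathcal T|=d|V|$.

The system is *satisfiable* if some labeling $V\to\Sigma$ gives every test an accepted tuple. It is *$(\Lambda,\delta)$-inconsistent* if the following holds. However we assign a list of at most $\Lambda$ labels to each site, at most $\delta|\mathcal T|$ tests have an accepted tuple with $\delta a$ or more entries in the corresponding lists.

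We use the parameters

$$a=4/\delta,\qquad\tau=\delta/6,\qquad\Lambda=\lceil12Fa/\delta^3\rceil.$$

**Proposition 3.1.** *For some $d$ and $\Sigma$, it is NP-hard to distinguish satisfiable systems of arity $a$, degree $d$ and alphabet $\Sigma$ from $(\Lambda,\delta)$-inconsistent ones.*

**Proof.** Feige (1998, Section 2.3), using the theorem of Raz (1998), constructs a proof system with $a$ provers for an NP-hard promise problem. It has a parameter $\ell$ that can be taken arbitrarily large. Answers have $2\ell$ bits, and each question to a prover arises from exactly $15^{\ell/2}$ of the polynomially many random strings. For every random string, some tuple of answers is pairwise consistent.

On a yes instance, the provers can always make their answers pairwise consistent. On a no instance, the probability that even two answers are consistent is at most $a^22^{-c\ell}$, for an absolute constant $c>0$.

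Take the pairs (prover, question) as sites and the random strings as tests, and accept the pairwise consistent tuples. A yes instance gives a satisfiable system. Suppose that some lists violate $(\Lambda,\delta)$-inconsistency. Answering at random from those lists makes two answers consistent with probability at least $\delta/\Lambda^2$. For large $\ell$, this is impossible on a no instance. ∎

### The Network

Let a system of arity $a$, degree $d$ and alphabet $\Sigma$ be given. Consider the triples $(T,\omega,v)$ in which $\omega\in\Omega_T$ and $v$ is a site of $T$. Greedily give each triple a color $\chi(T,\omega,v)$, so that triples with a common test or a common site have different colors. This needs at most $\Gamma=(a+d)|\Sigma|^a$ colors.

The network is assembled from a template whose size does not depend on $|V|$.

**Proposition 3.2.** *Given $\delta$, $d$ and $\Gamma$, there is an integer $L\ge1/\delta^2$ with the following property. For every $G$ there are a multiple $M$ of $6d/\delta$ and a bipartite graph such that:*

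1. *It has $J=M/(\delta d)$ left nodes and $LM$ right nodes. Each left node $j$ has one edge for each color $\chi$ and each $l\in\{1,\dots,L\}$. We denote the right end of this edge by $g(j,\chi,l)$.*
2. *Every set $X$ of at most $\tau M$ pairs $(j,\chi)$ gives at least $(1-\delta)L|X|$ distinct nodes $g(j,\chi,l)$.*
3. *It has no parallel edges and no cycle of length at most $G$.*

**Proof.** See Appendix A.

Put $h=aL$, and fix such a template for $G=2h/\delta^2+2$. The network has the following parts.

*Trunks.* For each site $v$, label $\sigma$ and right node $g$, create an arc $(v,\sigma,g)$ of length 1 with two new end nodes, its tail and its head. We call this arc a *trunk*. The $LM$ trunks with the same $v$ and $\sigma$ form the *group* $(v,\sigma)$.

*Commodities.* For each test $T$ and left node $j$, create a commodity $(T,j)$ with a new origin and a new destination.

*Routes.* Commodity $(T,j)$ has one *route* for each $\omega\in\Omega_T$. Let $\omega_v$ be the entry of $\omega$ for site $v$. The route passes from tail to head through the $h$ trunks

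$$\big(v,\ \omega_v,\ g(j,\chi(T,\omega,v),l)\big),\qquad v\text{ a site of }T,\quad l=1,\dots,L,$$

in a fixed order. We join the origin, these trunks and the destination by $h+1$ new arcs of length $\delta$, called *connectors*. Each connector belongs to one route.

All arcs are undirected and open to all commodities. The number of commodities is $q=|\mathcal T|J$, and so

$$hq=|V|LM/\delta.\tag{5}$$

We measure costs against $B=\kappa uhq$. Note that $\rho B=Fhq$.

### Underlying Idea

A satisfying labeling concentrates the traffic on one group at each site. The trunks of these groups carry $1/\delta$ commodities on average, so rounding up wastes little capacity.

In an inconsistent system, most routes spend most of their length in groups with little traffic. By property 2 of the template, the routes used in such a group are nearly disjoint. Property 3 keeps the commodities close to their routes, as we now show.

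Call a simple path *short* if its length is at most $h/\delta$. A short path has at most $h/\delta^2$ arcs.

**Proposition 3.3.** *Every short path from $O(k)$ to $D(k)$ contains all but at most $1/\delta$ of the trunks of some route of commodity $k$. Moreover, $B\le\mathrm{LP}\le(1+2\delta)B$.*

**Proof.** Form the *incidence graph* on the commodities and the trunks. It has one edge for each occurrence of a trunk on a route of a commodity. Map commodity $(T,j)$ to $j$, trunk $(v,\sigma,g)$ to $g$, and each edge to the template edge that defines it.

By the choice of colors, distinct edges at a node have distinct images. A cycle therefore maps to a closed walk that never reverses an edge immediately, and such a walk contains a cycle. Hence the incidence graph has no parallel edges and no cycle of length at most $G$. In particular, the routes of commodity $k$ are internally disjoint paths. Let $H_k$ be their union.

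Consider a short path with both ends in $H_k$. It consists of arcs of $H_k$ and of *excursions*, which are subpaths that share only their two end nodes with $H_k$. An excursion begins and ends at nodes of trunks. If these trunks were different, the excursion would give a walk between them in the incidence graph that avoids $k$ and has length at most $2h/\delta^2$. Adding $k$ would give a cycle of length at most $G$.

So every excursion is a *bypass*: a short path that joins the two ends of a trunk without using that trunk. Replacing each excursion by its trunk gives a simple path in $H_k$.

We claim that every bypass contains at least $h$ trunks. Otherwise take a counterexample with the fewest arcs, and let $e$ be the trunk it bypasses. Its first arc is a connector of some commodity $k$, and $e$ lies in $H_k$. Replace its excursions from $H_k$ by trunks. The result forms a cycle of $H_k$ with $e$, and so contains $2h-1$ trunks. The counterexample must therefore have had an excursion. That excursion is a smaller counterexample, which proves the claim.

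For a short path from $O(k)$ to $D(k)$, the replacement yields a route. By the claim, at most $1/\delta$ trunks were bypassed, and the path has length at least $h$. Each route has length $h+(h+1)\delta\le(1+2\delta)h$, so the bounds on LP follow. ∎

**Proposition 3.4.** *If the system is satisfiable, then $\mathrm{OPT}\le(1+O(\delta))B$.*

**Proof.** Send each commodity along the route selected by a satisfying labeling. Let $*$ be a facility type with $c_*/C_*=\kappa$. On an arc with load $\ell$, install $\lceil\ell/C_*\rceil$ facilities of this type.

At most $LM$ trunks of each site carry flow, as do $h+1$ connectors of each commodity. By (5), the cost is at most

$$(1+2\delta)B+c_*\big(|V|LM+\delta(h+1)q\big)=(1+O(\delta))B.\tag{6}$$

∎

**Proposition 3.5.** *If the system is $(\Lambda,\delta)$-inconsistent, then $\mathrm{OPT}\ge(1-O(\delta))\rho B$.*

**Proof.** It suffices to consider a solution of cost at most $\rho B=Fhq$. Decompose its flows into simple paths and discard the cycles.

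*Step 1. Most commodities use short paths.* By (4), the sum over all paths of flow times length is at most $Fhq/\kappa$. The paths that are not short therefore carry at most $\delta Fq/\kappa$ units in total. So all but $O(\delta)q$ commodities send at least $u-1/4$ units on short paths.

Assign each short path with positive flow to a route given by Proposition 3.3. Call a route *used* if some path is assigned to it. For a trunk $e$ of a route $\pi$, let $f(\pi,e)$ be the flow through $e$ on the paths assigned to $\pi$. If $\pi$ is used, then $f(\pi,e)>0$ on all but at most $1/\delta\le L/4$ of its trunks.

*Step 2. Most routes meet few busy groups.* Call a group *heavy* if more than $\tau M$ used routes pass through it, and *light* otherwise. Distinct routes through a group correspond to distinct pairs $(j,\chi)$, so property 2 of the template applies to them.

In a heavy group, any $\tau M$ used routes cover at least $(1-\delta)L\tau M$ trunks. At most $L\tau M/4$ of these carry no flow. By (4), the group costs at least $L\tau M/2$. By (5), the number of heavy groups is at most

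$$\frac{2Fhq}{L\tau M}=\frac{12F|V|}{\delta^2}.$$

Hence at most $\delta|V|/a$ sites have more than $\Lambda$ heavy groups. These sites lie in at most $\delta|\mathcal T|$ tests. Give them empty lists, and give every other site the labels of its heavy groups.

By inconsistency, all but $2\delta|\mathcal T|$ tests have the following property: every route of every commodity of the test meets fewer than $\delta a$ heavy groups. Call a commodity *regular* if its test has this property and it sends at least $u-1/4$ units on short paths. There are at least $(1-O(\delta))q$ regular commodities.

*Step 3. Light groups allow little sharing.* Consider a light group with $\alpha$ used routes. There are $\alpha L$ pairs $(\pi,e)$ in which $\pi$ is one of these routes and $e$ is a trunk of $\pi$ in the group. Let $S$ be the sum of $\varphi(f(\pi,e))$ over these pairs. Each term is at most $F$, and $S\ge3\alpha L/4$.

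The pairs involve at least $(1-\delta)\alpha L$ distinct trunks. So at most $2\delta\alpha L$ pairs share their trunk with another pair. The cost of the group is therefore at least

$$S-2\delta\alpha LF\ge(1-3\delta F)S.$$

Summing over the light groups, the cost of the solution is at least

$$(1-3\delta F)\sum_\pi\ \sum_{e\text{ on }\pi,\ e\text{ in a light group}}\varphi(f(\pi,e)).\tag{7}$$

*Step 4. Regular commodities pay in full.* Fix a regular commodity, and number the trunk positions of each of its routes from 1 to $h$. Say that one of its short paths *misses* a position if the trunk of the assigned route in that position is heavy or is not on the path. Each short path misses at most $\delta h+1/\delta\le2\delta h$ positions. So at most $8\delta uh$ positions are missed by more than $1/4$ unit of flow.

In each remaining position, the values $f(\pi,e)$ on light trunks sum to at least $u-1/2$ over the routes of the commodity. By subadditivity and (4), they contribute at least $\varphi(u-1/2)=F$ to the double sum in (7). That sum is therefore at least $(1-O(\delta))Fhq$. ∎

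These propositions give the main result of this section.

**Theorem 3.6.** *Fix the facility types and a positive integer $u$ with $\rho(u)>1$, and let $0<\varepsilon<(\rho(u)-1)/2$. For instances in which every demand equals $u$, it is NP-hard to distinguish*

$$\mathrm{OPT}\le(1+\varepsilon)\mathrm{LP}\qquad\text{from}\qquad\mathrm{OPT}\ge(\rho(u)-\varepsilon)\mathrm{LP}.$$

*Consequently, suppose that P $\ne$ NP and that the demands range over a nonempty set $U$ of positive integers. Then the best ratio of a polynomial algorithm on general networks is exactly $\sup_{u\in U}\rho(u)$.*

**Proof.** Choose $\delta$ small, and apply the construction to the systems of Proposition 3.1. The template is a fixed finite graph, so the construction is deterministic and takes polynomial time. Propositions 3.3–3.5 give the two cases. Proposition 2.1 gives the matching algorithm. ∎

For one facility type, the threshold is $C$. It is $2C/(C+1)$ if every demand is at least $C$. For two types with capacities $1$ and $C$ and prices $1$ and $c$, where $1<c<C$, it is $C/c$.

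The solution in Proposition 3.4 sends each commodity on one path and uses each arc in one direction. Theorem 3.6 therefore also holds for unsplittable flows and for directed networks.

## 4. The Strength of the Core Relaxations

We now apply the same construction to inconsistent systems that look satisfiable on every small set of sites.

**Proposition 4.1.** *There are $d$, $\Sigma$ and $\gamma_0>0$, and arbitrarily large $(\Lambda,\delta)$-inconsistent systems of arity $a$, degree $d$ and alphabet $\Sigma$, with the following property. Each set $W$ of at most $\gamma_0|V|$ sites has a probability distribution $\mu_W$ on its labelings such that:*

1. *every labeling in the support passes all tests whose sites lie in $W$;*
2. *if $W\subseteq W'$, then $\mu_W$ is the marginal of $\mu_{W'}$.*

**Proof.** We follow the argument of Grigoriev (2001) and Schoenebeck (2008), as extended to larger fields by Tulsiani (2009).

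Let $\Sigma$ be a large finite field. Let $K\subseteq\Sigma^a$ consist of the values of the polynomials of degree at most two at $a$ fixed distinct points. Any three coordinates of a vector of $K$ can be prescribed freely. Hence every nonzero vector orthogonal to $K$ has at least four nonzero entries.

Each test $T$ accepts a translate $s_T+K$. Appendix A shows that the tests and translates can be chosen so that the system is $(\Lambda,\delta)$-inconsistent and

$$\text{any }\alpha\le2\gamma_0|V|\text{ tests together contain at least }(a-3/2)\alpha\text{ sites.}\tag{8}$$

A *check* of $T$ is a vector $\lambda_T\in\Sigma^V$ that is supported on the sites of $T$ and is orthogonal to $K$ there. A *combination* selects one check for each test. Its *size* is the number of nonzero checks.

Consider a combination of size $\alpha\le2\gamma_0|V|$, and the $\alpha$ tests with nonzero checks. By (8), at least $(a-3)\alpha$ sites lie in exactly one of these tests. So at most $3\alpha$ of their $a\alpha$ site occurrences are shared. The checks have at least $4\alpha$ nonzero entries in all. Hence $\sum_T\lambda_T$ has at least $\alpha$ nonzero entries.

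For $|W|\le\gamma_0|V|$, let $\mathcal H_W$ be the set of combinations of size at most $2\gamma_0|V|$ whose sum is supported on $W$. Each of them has size at most $|W|$, so $\mathcal H_W$ is a vector space. Only its zero element has sum zero. The equations

$$\Big(\sum_T\lambda_T\Big)\cdot\xi=\sum_T\lambda_T\cdot s_T,\qquad\lambda\in\mathcal H_W,$$

therefore define a nonempty affine space $X_W\subseteq\Sigma^W$. They are all the linear equations that hold on it.

If $W\subseteq W'$, then the equations of $X_{W'}$ supported on $W$ are exactly those of $X_W$. So $X_{W'}$ projects onto $X_W$, and the uniform distributions on these spaces satisfy property 2. Property 1 holds because every single check of a test contained in $W$ belongs to $\mathcal H_W$. ∎

### Fractional Solutions

Build the network of Section 3 from such a system. Let $E$ index the facility variables, which we now write as $y_i$. Let $V_i$ be the set of sites of all tests that have a route through the arc of variable $i$. Then $|V_i|\le ad$.

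The rule in Proposition 3.4 is local. It computes the flow of a commodity from the labels of its test, and it computes $y_i$ from the labels on $V_i$. It requires only that the tests concerned are passed. The resulting values $y_i$ are at most an integer $Y$ that does not depend on $|V|$.

For $I\subseteq E$, put $V_I=\bigcup_{i\in I}V_i$. A *state* is a pair $(I,\xi)$ such that $(|I|+1)ad\le\gamma_0|V|$ and $\xi$ lies in the support of $\mu_{V_I}$. A state $(I',\xi')$ *extends* $(I,\xi)$ if $I\subseteq I'$ and $\xi'$ agrees with $\xi$ on $V_I$.

For a state $(I,\xi)$, define a point $x(\xi)=(f,y)$ one coordinate at a time. If the coordinate is computed from a set $W$ of sites, take its expected value under $\mu_{V_I\cup W}$, conditional on $\xi$. Proposition 4.1 gives the following properties.

**Property 1.** *The point $x(\xi)$ lies in $P$.* The coordinates in any one constraint of $P$ are either identically zero or computed from a common set of at most $ad$ sites. The constraint holds for every labeling in the support, and hence in expectation.

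**Property 2.** *The coordinate $y_i$ of $x(\xi)$ is an integer for $i\in I$.*

**Property 3.** *If $I'\supseteq I$ is small enough to define states, then $x(\xi)$ is the conditional average of $x(\xi')$ over the states $(I',\xi')$ that extend $(I,\xi)$.*

**Property 4.** *The cost of $x(\xi)$ is at most (6).* Each commodity uses one route. A trunk in group $(v,\sigma)$ carries flow only if $v$ has label $\sigma$, so the expected number of loaded trunks at a site is at most $LM$.

### Arbitrary Integer Combinations

Properties 2 and 3 allow us to make a few individual variables integer. A row of $\Pi$, however, can involve all the variables. The next result shows that after we set aside a few columns of $\Pi$, there are many disjoint ways to repair the contribution of the others.

**Proposition 4.2.** *Let $E'$ be a set of columns of a matrix with $r$ rows, and let $m$ be a positive integer. There is a set $E''\subseteq E'$ with $|E'\setminus E''|\le rm$ that contains $m$ disjoint bases of its own span.*

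**Proof.** Choose $E''\subseteq E'$ to minimize $m\operatorname{rank}(E'')-|E''|$. Comparison with $E'$ gives $|E'\setminus E''|\le rm$. Comparison with any $Z\subseteq E''$ gives

$$|E''\setminus Z|\ge m\big(\operatorname{rank}(E'')-\operatorname{rank}(Z)\big).$$

By the base packing theorem of Edmonds (1965), these inequalities are equivalent to the existence of $m$ disjoint bases. ∎

For $w\in\mathbb R^E$, let $x+w$ denote the point obtained by adding $w$ to the facility variables of $x$.

**Proposition 4.3.** *Let $(I_0,\xi_0)$ be a state, and let $w^0$ be an integer vector supported on $I_0$. Let $r$, $t$ and $m\ge t$ be positive integers with $(|I_0|+trm+1)ad\le\gamma_0|V|$.*

*Suppose that a convex set $R$ contains $x(\xi)+w$ for every state $(I,\xi)$ extending $(I_0,\xi_0)$ and every $w$ that agrees with $w^0$ on $I_0$ and lies in $[0,2t+1]$ elsewhere. Then*

$$x(\xi_0)+w^0+\frac tm\mathbf 1_{E\setminus I_0}\ \in\ \operatorname{cl}_r^t(R).$$

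**Proof.** We show by induction on $j=0,\dots,t$ that $x(\xi)+w\in\operatorname{cl}_r^j(R)$ whenever

(i) $(I,\xi)$ extends $(I_0,\xi_0)$ and $|I|\le|I_0|+(t-j)rm$;

(ii) $w$ agrees with $w^0$ on $I_0$ and lies in $[0,2(t-j)+1]$ elsewhere;

(iii) $w$ is integer on $I$ and is at least $j/m$ outside $I$.

The case $j=0$ follows from the hypothesis. The case $j=t$ includes the conclusion.

Let $j\ge1$, and let $\Pi$ be an integer matrix with $r$ rows and columns $\Pi_i$. Apply Proposition 4.2 to $E'=E\setminus I$, and put $I'=E\setminus E''$. Then $|I'|\le|I|+rm$. Construct a random point from $x(\xi)+w$ in four steps.

1. Replace $\xi$ by a random extension $(I',\xi')$, as in Property 3. Round each $w_i$ with $i\in I'\setminus I$ to a neighboring integer, preserving its mean. All facility variables outside $E''$ are now integers.
2. Subtract $1/m$ from $w_i$ for every $i\in E''$.
3. Choose one of the $m$ disjoint bases, say $D$, uniformly at random. With the current values $y_i$, write
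$$\sum_{i\in E''}y_i\Pi_i=\sum_{i\in D}\theta_i\Pi_i.$$
Add $\lceil\theta_i\rceil-\theta_i$ to $w_i$ for each $i\in D$. Now $\Pi y$ is an integer combination of columns of $\Pi$, and so it is integer.
4. For $i\in E''$, let $\eta_i$ be the expected increase of $w_i$ in step 3. Since the bases are disjoint, $0\le\eta_i\le1/m$. Add 1 to $w_i$ with probability $1/m-\eta_i$. This keeps $\Pi y$ integer.

The mean of the resulting point is $x(\xi)+w$. No coordinate of $w$ has increased by more than 2, and those in $E''$ remain at least $(j-1)/m$. Every outcome thus satisfies (i)–(iii) for $j-1$, and so lies in $\operatorname{cl}_r^{j-1}(R)$. Hence $x(\xi)+w\in(\operatorname{cl}_r^{j-1}(R))_\Pi$. Since $\Pi$ was arbitrary, the induction is complete. ∎

We can now prove the main result of this section.

**Theorem 4.4.** *Fix the facility types, a positive integer $u$ and $\varepsilon>0$. There are $\gamma>0$ and instances with an arbitrarily large number $n$ of nodes, all demands equal to $u$, and the following two properties.*

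1. *$\mathrm{OPT}\ge(\rho(u)-\varepsilon)\mathrm{LP}$.*
2. *For all positive integers $r$ and $t$ with $rt^2\le\gamma n$, every branching tree with at most $2^{\gamma n/t}$ leaves has a leaf whose $(r,t)$-bound is at most $(1+\varepsilon)\mathrm{LP}$.*

*In particular, for these $r$ and $t$, the bound from $\operatorname{cl}_r^t(P)$ is at most $(1+\varepsilon)\mathrm{LP}$.*

**Proof.** Use the networks built from Proposition 4.1, with $\delta$ small. Propositions 3.3 and 3.5 give the first statement.

Once $\delta$ is fixed, the quantities $n$, $|V|$, $|E|$ and $B$ are within constant factors of one another. We can therefore choose an integer $m_0$, independent of $n$, such that adding $1/m_0$ to every facility variable costs at most $\delta B$. Put $m=m_0t$.

We descend from the root of the tree, keeping a state $(I,\xi)$ and a nonnegative integer vector $w$ supported on $I$. Initially $I=\emptyset$ and $w=0$. At a disjunction $y_i\le\beta$ or $y_i\ge\beta+1$, we use the first of the following cases that applies.

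*Case 1. $i\in I$.* The value of $y_i$ in $x(\xi)+w$ is an integer. Follow the branch that it satisfies.

*Case 2. $\beta\ge Y+2t+1$.* Follow $y_i\le\beta$.

*Case 3. Every state $(I\cup\{i\},\xi')$ that extends $(I,\xi)$ gives $y_i\ge\beta+1$.* Follow $y_i\ge\beta+1$.

*Case 4. Otherwise.* Move to an extension $(I\cup\{i\},\xi')$ that gives $y_i\le\beta$. Follow a branch that contains at most half of the remaining leaves. If this is the upper branch, choose $w_i$ so that $y_i$ becomes $\beta+1$. This value is at most $Y+2t+1$.

Case 4 occurs at most $\gamma n/t$ times. We reach a leaf with a state $(I_0,\xi_0)$ and a vector $w^0$ such that

$$|I_0|+trm\le(1+m_0)\gamma n,\qquad\sum_iw_i^0\le\frac{\gamma n}{t}(Y+2t+1)\le(Y+3)\gamma n.$$

Choose $\gamma$ small and $n$ large. Then all the states used above exist, the size condition of Proposition 4.3 holds, and $w^0$ costs at most $\delta B$.

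Let $R$ be the relaxation at this leaf. We check that it contains every point $x(\xi)+w$ named in the hypothesis of Proposition 4.3.

- The point lies in $P$, by Property 1 and because $w\ge0$.
- The branching constraints from Cases 1 and 4 involve variables whose values have not changed since.
- Those from Case 2 hold because no facility variable exceeds $Y+2t+1$.
- Those from Case 3 remain true under further conditioning and under the addition of $w\ge0$.

Proposition 4.3 now supplies a point of $\operatorname{cl}_r^t(R)$. By Property 4 and the choices of $m_0$ and $\gamma$, its cost is at most $(1+O(\delta))B$. Since $B\le\mathrm{LP}$, the second statement follows when $\delta$ is small. ∎

Take one facility type, $u=1$ and $t=1$. We may then add, all at once, the convex hulls of all single arc problems, the convex hulls of all aggregations into at most $\sqrt{\gamma n}$ nodes, and all split cuts of $P$. The optimal cost is still at least $(C-\varepsilon)/(1+\varepsilon)$ times the resulting bound.

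## 5. Conclusion

For fixed facility types and general networks, we have found three quantities to be equal: the worst-case gap of the linear programming relaxation, the worst-case gap after adding core problems of any fixed size, and, unless P = NP, the best ratio of a polynomial algorithm. Their common value is the largest ratio between what a commodity pays for its own facilities and what it would pay at the best bulk rate.

These results are compatible with the computational success of core inequalities. Our networks are very large in terms of $C$ and $1/\varepsilon$, and they have many origins and destinations. With a common destination, constant ratios independent of $C$ are known (Hassin, Ravi and Salman, 2004). The theorems show that any guarantee better than $C$ must use some restriction of the network or of the pattern of origins and destinations.

Two questions remain. The first is whether the gap survives a number of rounds linear in $n$; our proof reaches order $\sqrt n$. The second is whether the exponential bound on the number of leaves holds when the tree may branch on arbitrary integer combinations of the variables.

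## Appendix A

**Proof of Proposition 3.2.** Begin with $2J$ left nodes. Choose every $g(j,\chi,l)$ independently and uniformly among the $LM$ right nodes.

Fix a set of $\alpha\le\tau M$ pairs $(j,\chi)$, and put $\zeta=\mathrm e\alpha/(\delta M)$, so that $\zeta\le1/2$. Reveal the $\alpha L$ choices in turn. Each repeats an earlier choice with conditional probability at most $\alpha/M$. The probability of at least $\delta\alpha L$ repetitions is therefore at most

$$\binom{\alpha L}{\lceil\delta\alpha L\rceil}\Big(\frac\alpha M\Big)^{\lceil\delta\alpha L\rceil}\le\zeta^{\delta\alpha L}.$$

There are at most $2\Gamma M/\delta$ pairs, and hence at most $(2\mathrm e^2\Gamma/(\delta^2\zeta))^\alpha$ sets of size $\alpha$. Property 2 thus fails for this size with probability at most

$$\big(2\mathrm e^2\Gamma\delta^{-2}\,2^{1-\delta L}\big)^\alpha.$$

Choose $L\ge1/\delta^2$, independently of $M$ and $G$, so that this is at most $4^{-\alpha}$. Property 2 then holds with probability at least $2/3$.

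Count a pair of parallel edges as a cycle of length two. The expected number of cycles of length $2s$ is at most $(2J)^s(\Gamma L)^{2s}(LM)^{-s}$, which does not depend on $M$. For large $M$, with probability at least $2/3$, at most $J$ left nodes lie on cycles of length at most $G$. Take an outcome with both properties, and keep $J$ left nodes that lie on no such cycle. ∎

**The system in Proposition 4.1.** Divide the sites into $a$ classes of size $s$, and take $ds$ tests. For each class independently, choose a uniformly random $d$-to-one map from the tests to that class. These maps give each test its $a$ sites. Choose the translates $s_T\in\Sigma^a$ independently and uniformly.

Fix the maps and an assignment of lists of size at most $\Lambda$. A test has an accepted tuple with $\delta a=4$ entries in the lists with probability at most

$$|\Sigma|^3\binom a4\Big(\frac{\Lambda}{|\Sigma|}\Big)^4.$$

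Choose $\Sigma$ so large that this is at most $\delta/2$. By Hoeffding's inequality, more than $\delta ds$ tests have such a tuple with probability at most $\exp(-\delta^2ds/2)$. There are at most $2^{|\Sigma|as}$ assignments of lists. For a sufficiently large constant $d$, the system is therefore $(\Lambda,\delta)$-inconsistent with probability at least $2/3$.

Next fix $\alpha\le s/2$ tests, and reveal their $a\alpha$ sites in turn. Each repeats an earlier site with conditional probability at most $\alpha d/(ds-\alpha)\le2\alpha/s$. The probability that some set of $\alpha$ tests has at least $3\alpha/2$ repetitions is at most

$$\Big(\frac{\mathrm eds}{\alpha}\Big)^\alpha2^{a\alpha}\Big(\frac{2\alpha}{s}\Big)^{3\alpha/2}=\Big(2^{a+3/2}\,\mathrm ed\sqrt{\alpha/s}\Big)^\alpha.$$

If $\gamma_0$ is small, this is at most $4^{-\alpha}$ for all $\alpha\le2\gamma_0|V|$. So (8) also holds with probability at least $2/3$, and some outcome has both properties. ∎
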